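# Shapley Curves on an Unknown Support: Minimax Rates and a Transition at Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley curves measure local variable importance at the population level. For twice differentiable models with $d$ covariates, existing theory assigns them the squared-error rate $n^{-4/(4+d)}$ of the regression function. We ask what happens when the covariates do not fill a box. On an unknown convex support the minimax rate is $n^{-4/(4+d)}+n^{-2/d}$, both in integrated loss and at interior points. Shapley curves are thus harder to estimate than the regression function exactly when $d\ge5$. The new term is present even for uniform covariates and a known, noiseless linear response. The integrated rate is the same for nonconvex supports with $C^2$ boundary, up to a logarithmic factor at $d=4$. The usual local linear estimator is suboptimal in every dimension $d\ge2$. For convex supports, integration over the convex hull of the sample is optimal. The proof rests on a sharp inequality for the chords of a random polytope.

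## 1 Introduction

Shapley values (Shapley, 1953) are a standard way to divide a prediction among covariates (Lundberg and Lee, 2017). Their conditional version is attractive under dependence because it never evaluates the model at impossible combinations of values (Aas et al., 2021; Frye et al., 2021). Miftachov, Keilbar and Härdle (2022), henceforth MKH, turn this version into a nonparametric estimand, the *Shapley curve*. They study a *component-based* estimator, which runs one regression for each subset of covariates, and an *integration-based* estimator, which integrates a single pilot fit. For both they state the rate $n^{-4/(4+d)}$ of Stone (1982) and a central limit theorem, taking the covariate law as known for the second.

Impossible combinations exist precisely when the support is not a product set. The assumptions of MKH leave the shape of the support free, but their proofs take every reduced regression function to be as smooth as the full one. This is true on a box and false in general. To our knowledge, later work leaves the matter open. Whitehouse et al. (2026) learn the marginal version of the curve under an overlap condition that forces a product support. Gnasso (2026) studies inference for conditional Shapley importance of a fixed predictor, using vine copulas. Ferrere et al. (2026) show that rough design densities can slow down additive regression, whereas our densities may be constant on their support.

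The purpose of this paper is to determine how well Shapley curves can be estimated when the support has an unknown shape. Our first contribution is the minimax rate. If the regression function and the density have smoothness $\beta$, the mean integrated squared error (MISE) has minimax order

$$
n^{-\frac{2\beta}{2\beta+d}}+n^{-\frac2d}\quad\text{on convex supports},
$$

$$
n^{-\frac{2\beta}{2\beta+d}}+n^{-\frac{\alpha}{\alpha+d-2}}\quad\text{on supports with } C^\alpha \text{ boundary},\ 1<\alpha<d-2 .
$$

For $\beta=2$ and $d\ge5$, the regression rate is attainable if and only if $\alpha\ge4-8/d$.

Our second contribution explains why the rates are not worse. A curve can change by a constant when the boundary moves slightly. One might therefore expect the rates of support estimation, $n^{-2/(d+1)}$ and $n^{-\alpha/(\alpha+d-1)}$ (Mammen and Tsybakov, 1995). We gain one dimension. The convex hull of a sample can miss a fraction of order $n^{-2/(d+1)}$ of the volume, but we prove that its chord lengths in any fixed direction have chi-square error $O(n^{-2/d})$ for every convex body. For nonconvex supports the gain comes from an entropy bound.

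Several earlier ideas enter. The exponent $2/(k+1)$, here with $k=d-1$, is known for log-concave density estimation and bounded convex regression in $\mathbb R^k$ (Kim and Samworth, 2016; Han and Wellner, 2016; Kur et al., 2019). Our lower bound adapts the boundary perturbations used there. Brunel (2017) bounds the mass missed by a projected convex hull, which controls the chords that are missed entirely. Our inequality controls all chords, using the Macbeath regions of Bárány and Larman (1988). Local polynomial density estimation on the hull of a separate subsample is due to Bertin et al. (2023). The entropy bound applies Maurey's sampling argument at many scales, as in Carl et al. (1999).

Section 2 introduces the model and two examples. Section 3 presents the estimators and the main results, and Section 4 concludes. All proofs are in the appendix.

## 2 A Geometric Perspective on Shapley Curves

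### 2.1 Model Setup and Notation

We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^d$ and $d\ge2$ is fixed. Write $m(x)=\mathsf E(Y\mid X=x)$, $N=\{1,\dots,d\}$ and $s_0=N\setminus\{d\}$. The symbol $|\cdot|$ denotes cardinality or volume, and $B(x,h)$ is a Euclidean ball.

The Hölder ball $\mathcal H^\beta(L)$ consists of functions on a box whose derivatives up to order $k=\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $L$. Fix $\beta>0$, $\alpha>1$ and an integer $L$. Constants $c,C>0$ depend only on $d,\alpha,\beta,L$ unless stated otherwise.

**Assumption 1.** (i) $X$ has support $\mathcal X\subseteq[0,1]^d$ and density $f\mathbf 1_{\mathcal X}$, where $f\in\mathcal H^\beta(L)$ and $f\ge1/L$ on $\mathcal X$. (ii) $|Y|\le1$, and $m$ is the restriction to $\mathcal X$ of a function in $\mathcal H^\beta(L)$, also denoted by $m$.

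We combine this with one of two conditions on the support.

**Assumption 2.** $\mathcal X$ is convex.

**Assumption 3.** Divide $[0,1]^d$ into $L^d$ congruent cubes. For each cube $Q$, either $Q\subseteq\mathcal X$, or $|Q\cap\mathcal X|=0$, or
$$Q\cap\mathcal X=\{x\in Q:\sigma x_i\le\theta(x_{-i})\}$$
for some coordinate $i$, sign $\sigma$ and $\theta\in\mathcal H^\alpha(L)$. In the last case $\mathcal X$ also contains every $x$ with $x_{-i}\in Q_{-i}$ and $\theta(x_{-i})-1/L\le\sigma x_i\le\theta(x_{-i})$.

Every compact domain in $(0,1)^d$ with $C^\alpha$ boundary satisfies Assumption 3 for large $L$. It may have holes or several components.

Let $\mathcal P_{\rm cvx}$ be the class of laws satisfying Assumptions 1 and 2, and let $\mathcal P_\alpha$ be the class satisfying Assumptions 1 and 3. For a fixed point $x$, let $\mathcal P_{\rm cvx}(x)$ contain the laws in $\mathcal P_{\rm cvx}$ with $B(x,1/L)\subseteq\mathcal X$.

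### 2.2 Population Shapley Curves

Put $g=fm$. For $s\subseteq N$, the component $m_s(x_s)=\mathsf E(Y\mid X_s=x_s)$ is
$$
m_s=\frac{g_s}{f_s},\qquad f_s=\int f\mathbf 1_{\mathcal X}\,dx_{-s},\qquad g_s=\int g\mathbf 1_{\mathcal X}\,dx_{-s}.
$$
The Shapley curve of variable $j$ is
$$
\phi_j(x)=\sum_{s\subseteq N}\omega_{j,s}\,m_s(x_s),\qquad
\omega_{j,s}=\pm\frac1d\binom{d-1}{|s\setminus\{j\}|}^{-1}, \tag{1}
$$
with the plus sign exactly when $j\in s$. No weight vanishes, and $\omega_{j,N}=1/d$. Following MKH, we measure the error of an estimator by
$$\operatorname{MISE}(\widehat\phi_j)=\mathsf E\int_{\mathcal X}(\widehat\phi_j-\phi_j)^2\,dx .$$

The component $m_s$ averages over a whole section of $\mathcal X$. The boundary therefore affects $\phi_j$ even at points far away from it.

### 2.3 Examples

In both examples $d=2$, $X$ is uniform and $m(x)=x_2$. Hence $\phi_1(x)=\{m_{\{1\}}(x_1)-\mathsf EY\}/2$.

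**Example 1: A corner.** On the triangle $0\le x_2\le\min(x_1,1-x_1)$,
$$\phi_1(x)=\tfrac14\min(x_1,1-x_1)-\tfrac1{12}.$$
The apex produces a kink that runs through the middle of the support.

**Example 2: A wall.** On $[0,1]^2\setminus(1/2,1]^2$, the component $m_{\{1\}}$ drops from $1/2$ to $1/4$ at $x_1=1/2$. Thus $\phi_1$ is discontinuous. Rounding the corners makes the boundary infinitely smooth, but a jump remains as long as a piece of the vertical wall does.

## 3 Estimators and Asymptotics

### 3.1 Component-Based Approach

MKH estimate each $m_s$ by local linear regression with bandwidth $h_s=c_sn^{-1/(4+|s|)}$ and insert the results into (1). Call this estimator $\widehat\phi_j^{\rm LL}$. We use a product kernel whose factor $k$ is a continuous symmetric density, positive exactly on $(-1,1)$. A fit with a singular design is set to zero.

**Proposition 1.** *Let $X$ be uniform on $\{x\in[0,1]^d:x_d\le\theta(x_1)\}$. Let $Y=X_d/2+\varepsilon$, where $\varepsilon$ is centered, independent of $X$ and bounded by $1/2$. Fix $j\in N$.*

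*(a) If $\theta(t)=\min(t,1-t)$, then at every interior point with $x_1=1/2$,*
$$n^{1/(d+3)}\{\widehat\phi^{\rm LL}_j(x)-\phi_j(x)\}$$
*converges in probability to a nonzero constant.*

*(b) If $\theta(t)=t^\gamma$ with $0<\gamma<1$, then*
$$\liminf_{n\to\infty}\ n^{(1+3\gamma)/(d+3)}\operatorname{MISE}(\widehat\phi^{\rm LL}_j)>0 .$$

Both supports are convex, and both laws satisfy the assumptions stated by MKH. Their Proposition 1 and Theorem 2 therefore need a further condition, such as a rectangular support. With $\gamma=1/3$, the MISE is at least of order $n^{-2/(d+3)}$. This exceeds both $n^{-4/(4+d)}$ and $n^{-2/d}$ in every dimension.

The component-based strategy can be rescued by changing the smoother. Given finite sets $\mathcal G_s$ of functions with values in $[-1,1]$, let $\widehat m_s$ minimize $\sum_i\{Y_i-q(X_{s,i})\}^2$ over $q\in\mathcal G_s$. Let $\widehat\phi_j$ be the resulting plug-in estimator.

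**Theorem 2.** *There are sets $\mathcal G_s$, depending only on $n,d,\alpha,\beta,L$, such that for every $j$,*
$$
\sup_{\mathcal P_\alpha}\operatorname{MISE}(\widehat\phi_j)\le C\big(n^{-\frac{2\beta}{2\beta+d}}+\psi_n\big),\qquad
\psi_n=\begin{cases}n^{-\frac{\alpha}{\alpha+d-2}},&\alpha<d-2,\\[2pt] (n^{-1}\log^4n)^{\frac{\alpha+1}{\alpha+d}},&\alpha\ge d-2.\end{cases}
$$

The proof is in Appendix A.3. The main idea is that $f_{s_0}$ and $g_{s_0}$ are averages over slices of $\mathcal X$, and the boundary of a slice has dimension $d-2$. We describe the whole boundary coarsely and record fine detail on only a few randomly chosen slices. The sets $\mathcal G_s$ are very large, so this estimator is of theoretical interest only.

### 3.2 Integration-Based Approach

For convex supports there is an explicit estimator. Write $[a:b]$ for the ratio $a/b$ clipped to $[-1,1]$ when $b>0$, and put $[a:b]=0$ otherwise.

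> **Algorithm 1: Integration over the convex hull**
>
> 1. Let $\widehat{\mathcal X}$ be the convex hull of the first $\lfloor n/2\rfloor$ covariate vectors. Put $h=n^{-1/(2\beta+d)}$ and $U_x=\widehat{\mathcal X}\cap B(x,h)$.
> 2. Let $W_x$ vanish outside $U_x$, agree on $U_x$ with a polynomial of degree less than $\beta$, and satisfy $\int W_xp=p(x)$ for all such polynomials $p$. Put $W_x=0$ if $|U_x|=0$. Let $\widehat f(x)$ and $\widehat g(x)$ be the averages of $W_x(X_i)$ and $W_x(X_i)Y_i$ over the second half of the sample.
> 3. Set $\widetilde m_N=[\widehat g:\widehat f]$. For $s\ne N$, set
> $$\widetilde m_s=\Big[\int\widehat g\,\mathbf 1_{\widehat{\mathcal X}}\,dx_{-s}:\int\widehat f\,\mathbf 1_{\widehat{\mathcal X}}\,dx_{-s}\Big].$$
> 4. Return $\widetilde\phi_j=\sum_s\omega_{j,s}\widetilde m_s$.

The analysis depends on the following geometric result.

**Theorem 3.** *Let $K\subset\mathbb R^d$ be a convex body. Draw $n$ independent points from a density on $K$ that is at least $a/|K|$, where $a>0$. For $u\in\mathbb R^{d-1}$, let $\ell(u)$ and $\widehat\ell(u)$ be the lengths of the intersections of $\{u\}\times\mathbb R$ with $K$ and with the convex hull of the points. Then*
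$$
\mathsf E\,\frac1{|K|}\int_{\{\ell>0\}}\frac{(\ell-\widehat\ell)^2}{\ell}\,du\le C(d,a)\,n^{-2/d}.
$$

The exponent is sharp. If $K$ is a cylinder over a ball and the points are uniform, the chords missed entirely already contribute order $n^{-2/d}$. The proof in Appendix A.4 shows that partially missed chords never contribute a larger order.

**Theorem 4.** *For every $j$ and $x$,*
$$
\sup_{\mathcal P_{\rm cvx}}\operatorname{MISE}(\widetilde\phi_j)+\sup_{\mathcal P_{\rm cvx}(x)}\mathsf E\{\widetilde\phi_j(x)-\phi_j(x)\}^2\le C\big(n^{-\frac{2\beta}{2\beta+d}}+n^{-\frac2d}\big).
$$

The proof is in Appendix A.5. It also shows that in the MISE bound, the second term can be replaced by the expected volume missed by the hull. For a fixed polytope this volume is $O(n^{-1}\log^{d-1}n)$ (Bárány and Larman, 1988). Algorithm 1 therefore attains the regression rate on a box, and also in Example 1.

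### 3.3 Lower Bounds

**Theorem 5.** *Fix $j\in N$ and $x\in(0,1)^d$, and let $L$ be sufficiently large. For every estimator $\check\phi_j$,*

$$\sup_{\mathcal P_\alpha}\operatorname{MISE}(\check\phi_j)\ge c\big(n^{-\frac{2\beta}{2\beta+d}}+n^{-\frac\alpha{\alpha+d-2}}\big),$$

$$\sup_{\mathcal P_{\rm cvx}}\operatorname{MISE}(\check\phi_j)\ge c\big(n^{-\frac{2\beta}{2\beta+d}}+n^{-\frac2d}\big),$$

$$\sup_{\mathcal P_{\rm cvx}(x)}\mathsf E\{\check\phi_j(x)-\phi_j(x)\}^2\ge c\big(n^{-\frac{2\beta}{2\beta+d}}+n^{-\frac2d}\big).$$

*In each line, the second term remains a lower bound when $X$ is uniform on $\mathcal X$ and $Y$ is a known affine function of $X_d$. Moreover, an interval that covers $\phi_j(x)$ with probability at least $0.95$ throughout $\mathcal P_{\rm cvx}(x)$ has expected length at least $cn^{-1/d}$ for some law in this class.*

The proof is in Appendix A.6. For the integrated loss, the difficult supports are barrels whose walls bulge by a small amount $\delta$. Within distance $\delta$ of the wall, $\mathsf E(X_d\mid X_{s_0})$ equals the height of the bulge. This height can be changed by a constant while the wall moves by only $O(\delta)$.

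Theorems 2, 4 and 5 give the rates displayed in the introduction. Comparing exponents at $\beta=2$ yields the following.

**Corollary 6.** *Let $\beta=2$ and let $L$ be sufficiently large.*

*(i) On convex supports, the minimax squared error, integrated or at an interior point, has order $n^{-4/(4+d)}$ for $d\le4$ and $n^{-2/d}$ for $d\ge4$.*

*(ii) For $\alpha=2$, the minimax MISE over $\mathcal P_\alpha$ has the same order, up to a factor $\log^2n$ when $d=4$.*

*(iii) For $d\ge5$, the rate $n^{-4/(4+d)}$ is attainable over $\mathcal P_\alpha$ if and only if $\alpha\ge4-8/d$.*

**Remark 7.** For $d\ge5$ we have $n^{-2/(4+d)}=o(n^{-1/d})$. Hence no confidence interval of the usual nonparametric width, from the wild bootstrap or any other method, is valid uniformly over convex supports.

## 4 Conclusion

The shape of the support is part of what a Shapley curve estimates. For twice differentiable models on convex supports, learning it costs nothing in rate up to four covariates and determines the rate from five onward. The same transition occurs for nonconvex supports with $C^2$ boundary.

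Two questions remain open. For nonconvex supports with $\alpha\ge d-2$, our bounds match exactly only when the regression term dominates $\psi_n$. This accounts for the logarithm in Corollary 6(ii). We also do not have a computationally efficient version of Theorem 2.

## Appendix A: Proofs

We may assume that $n$ exceeds a constant.

### A.1 Auxiliary Results

We use the following known results.

**(F1)** The convex hull of $q\ge1$ uniform points in a convex body $D\subset\mathbb R^k$ misses expected volume at most $C_kq^{-2/(k+1)}|D|$ (Bárány and Larman, 1988; Brunel, 2017).

**(F2)** For a convex body $D\subset\mathbb R^k$, put $A(u)=(D-u)\cap(u-D)$. For all $t>0$,
$$|\{u\in D:|A(u)|\le t|D|\}|\le C_kt^{2/(k+1)}|D| .$$
This is the bound on the wet part of a convex body, combined with the comparison of minimal caps and Macbeath regions (Bárány and Larman, 1988; Bárány, 2008).

**(F3)** For $k\ge0$ and $0<\delta\le1$, a Hölder ball of order $\alpha$ on a box in $[0,1]^k$ has a sup-norm $\delta$-net of log-cardinality at most $C\{\delta^{-k/\alpha}+\log(2/\delta)\}$. The same holds with $\beta$ in place of $\alpha$ (Kolmogorov and Tikhomirov, 1959).

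**(F4)** If $|Y|\le1$, least squares over a finite set $\mathcal G$ of functions bounded by one has $L^2$ risk at most twice the best squared approximation error plus $C(1+\log|\mathcal G|)/n$. Both errors are taken under the covariate law (Györfi et al., 2002, Theorem 7.1).

We also need two elementary bounds. First, if $b>0$ and $|a|\le b$, then for all real $a',b'$,
$$
\Delta:=\big|[a':b']-a/b\big|\le\min\Big\{2,\ \frac{|a'-a|+3|b'-b|}{b}\Big\}. \tag{2}
$$
Clearly $\Delta\le2$. If $b'>0$, then $b'\Delta\le|a'-b'a/b|\le|a'-a|+|b'-b|$, and $b\Delta\le b'\Delta+2|b'-b|$. If $b'\le0$, then $b\Delta=|a|\le|b'-b|$.

Second, suppose a sampling density is at least $a$ on a convex body of volume $V$ that is symmetric about $\xi$. Then
$$
\mathsf P(\xi\notin\text{hull of } n \text{ sample points})\le2^d\exp(-c_d\,anV). \tag{3}
$$
Indeed, by John's theorem the body contains an ellipsoid centered at $\xi$ with volume at least $d^{-d/2}V$. The hull contains $\xi$ once each of the $2^d$ orthants of this ellipsoid contains a sample point.

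### A.2 Proof of Proposition 1

Write $h=h_{s_0}$, so that $h\asymp n^{-1/(d+3)}$ and $h_s=o(h)$ for $s\subsetneq s_0$. The estimator is linear in the responses. In (a), the noise contributes $O_p(n^{-2/(4+d)})=o_p(h)$. In (b), it can only increase the MISE. After rescaling we may therefore take $Y=X_d$.

If $d\in s$, then $m_s=x_d$, and a nonsingular local linear fit is exact. At the points considered below, the window has probability at least of order $h_s^{|s|}$, so the fit is nonsingular with probability tending to one. If $s$ contains neither $1$ nor $d$, then $m_s$ is constant and the error is $O_p(h_s^2)$. For the remaining sets, $1\in s\subseteq s_0$ and $m_s=\theta(x_1)/2$.

**(a)** For these sets the design density is positive and continuous at $x_s$. The normalized local moment matrix thus converges to the diagonal matrix of kernel moments. The stochastic error is $O_p(h_s^2)$, and $m_s(X_s)-m_s(x_s)=-|X_1-x_1|/2$. Hence
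$$h_s^{-1}\{\widehat m_s(x_s)-m_s(x_s)\}\xrightarrow{p}-\tfrac12\int|t|k(t)\,dt .$$
Only $s=s_0$ contributes to (1) at order $h$, and $\omega_{j,s_0}\neq0$.

**(b)** Consider $x=(ht,z,h^\gamma y)$ with fixed $t\in(0,1)$, $z\in(0,1)^{d-2}$ and $0<y<t^\gamma$. For $1\in s\subseteq s_0$, the expected number of points in the window has order $h_s^{-4}h^\gamma\to\infty$, and $h^{-\gamma}Y$ is bounded there. By Chebyshev's inequality, all normalized local moments converge in probability to the limits of their means.

If $s\neq s_0$, the rescaled design density and $h^{-\gamma}m_s$ are asymptotically constant on the window. The error is then $o_p(h^\gamma)$. If $s=s_0$, then
$$h^{-\gamma}(\widehat m_{s_0}-m_{s_0})\xrightarrow{p}\{a(t)-t^\gamma\}/2,$$
where $a(t)$ is the value at $t$ of the least squares line for $\xi\mapsto\xi^\gamma$ under the weight $k(\xi-t)\xi^\gamma\mathbf 1(\xi>0)$.

For $t=0$, the residual from this line is strictly concave and orthogonal to all affine functions. It therefore changes sign twice in $(0,1)$ and is negative at $0$. So $a(0)>0$, and by continuity $a(t)>t^\gamma$ for all small $t$. The map $(t,z,y)\mapsto x$ has Jacobian $h^{1+\gamma}$. Fatou's lemma now gives $\liminf h^{-1-3\gamma}\operatorname{MISE}>0$. ∎

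### A.3 Proof of Theorem 2

For $0<\epsilon\le1/2$, put
$$
H(\epsilon)=\begin{cases}\epsilon^{-2(d-2)/\alpha},&\alpha<d-2,\\ \epsilon^{-2(d-1)/(\alpha+1)}\log^4(1/\epsilon),&\alpha\ge d-2.\end{cases}
$$
In both cases $\epsilon^{-2(d-1)/(\alpha+1)}\le CH(\epsilon)$. We construct sets $\mathcal G_s$ such that, throughout $\mathcal P_\alpha$,
$$
\log|\mathcal G_s|\le C\{\epsilon^{-d/\beta}+H(\epsilon)\},\qquad\min_{q\in\mathcal G_s}\int(q-m_s)^2f_s\le C\epsilon^2. \tag{4}
$$
The theorem then follows from (F4), (1) and $f\ge1/L$, with $\epsilon^2=n^{-2\beta/(2\beta+d)}+\psi_n$.

For $s=N$, clip a net from (F3). Otherwise, relabel the coordinates so that $s\subseteq s_0$. Write $x=(u,y)$ with $y=x_d$, and put $\ell(u)=\int\mathbf 1_{\mathcal X}(u,y)\,dy$. The *cost* of a choice is the logarithm of the number of options. The lists of options will never depend on the unknown law.

**Step 1: Reduction.** Call a function $e(u)$ *admissible* if $e=e'+e''$, where $e'$ vanishes on $\{\ell=0\}$ and
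$$\int\frac{e'^2}{\ell}+\int|e''|\le C\epsilon^2 .$$
A sum of boundedly many admissible functions is admissible. We claim that it suffices to approximate $f_{s_0}$ and $g_{s_0}$ with admissible errors, at the cost allowed in (4).

Given such approximations, integrate them over the coordinates in $s_0\setminus s$ and let $q$ be their clipped ratio. Let $E'$ be the sum of the two functions $|e'|$, and define $E''$ likewise. Denote integration over $s_0\setminus s$ by a bar. By (2) and the inequality $\min(2,a+b)^2\le2a^2+4b$ for $a,b\ge0$,
$$(q-m_s)^2f_s\le18\,(\overline{E'})^2/f_s+12\,\overline{E''}.$$
Since $\bar\ell\le Lf_s$, Cauchy–Schwarz gives $(\overline{E'})^2/f_s\le L\,\overline{E'^2/\ell}$. Integrating over $x_s$ proves the claim.

**Step 2: Smooth parts.** Replace $f$, or $g$, by an element $w$ of a sup-norm $\epsilon$-net, with $|w|\le C$. This costs $C\epsilon^{-d/\beta}$. The resulting error is at most $\epsilon\ell$, which is admissible. By Hölder continuity, we may take all net elements to be constant in $y$ on each cell of a fixed partition of $[0,1]$ into at most $\epsilon^{-C}$ intervals.

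Split $\int w\mathbf 1_{\mathcal X}\,dy$ over the cubes of Assumption 3. Recording their types costs a constant. Full and empty cubes need no approximation.

If a cube $Q$ has graph direction $i=d$, replace $\theta$ by an element of an $\epsilon$-net. Since $\alpha>1$, this costs $C\epsilon^{-(d-1)/\alpha}\le CH(\epsilon)$. The error is at most $C\epsilon$ and is supported on $Q_{-d}$, where $\ell\ge1/L$. It is therefore admissible.

**Step 3: Sampling the slices.** For each remaining cube we may assume $i=1$ and $\sigma=1$. Write $u=(v,z)$ with $v=x_1$, and let $I$ be the range of $y$ in $Q$. We must approximate
$$T(u)=\int_Iw(u,y)\,\mathbf 1\{v\le\theta(z,y)\}\,dy,\qquad u\in Q_{-d}.$$

Put $\delta_k=2^k\epsilon^2$, and let $k_*$ be the least $k$ with $\delta_k\ge\epsilon^{2\alpha/(\alpha+1)}$. Using shifted nets from (F3), choose functions $\theta_k$ with $\theta-\delta_k\le\theta_k\le\theta$ as follows.

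- Take $\theta_{k_*}$ from a net of functions of $(z,y)$, piecewise constant in $y$ as in Step 2. This costs $C\epsilon^{-2(d-1)/(\alpha+1)}$.
- For $0\le k<k_*$ and each $y$, let $\theta_k(\cdot,y)$ be the first suitable element of a net of functions of $z$ alone. These choices will be recorded for only finitely many $y$.

Define
$$\Delta_k(u,y)=w(u,y)\big[\mathbf 1\{v\le\theta_{k-1}(z,y)\}-\mathbf 1\{v\le\theta_k(z,y)\}\big].$$
Then
$$
T=\int_Iw\,\mathbf 1\{v\le\theta_{k_*}\}\,dy+\sum_{k=1}^{k_*}\int_I\Delta_k\,dy+\int_Iw\,\mathbf 1\{\theta_0<v\le\theta\}\,dy .
$$
Keep the first term. Drop the last, which has $L^1$ norm at most $C\epsilon^2$. Replace $\int_I\Delta_k\,dy$ by $|I|$ times the average of $\Delta_k(\cdot,y)$ over $M_k=k^32^k$ independent uniform points $y\in I$.

The resulting errors $e_k$ are independent and centered. Put
$$\lambda(v,z)=|\{y\in I:\theta(z,y)\ge v\}|,\qquad p_k(v,z)=\lambda(v,z)-\lambda(v+\delta_k,z).$$
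The function $\lambda$ is nonincreasing in $v$ and takes values in $[0,1]$. On $Q_{-d}$ we have $\lambda\le\ell$. Because $|\Delta_k|\le C\mathbf 1\{v\le\theta<v+\delta_k\}$,
$$\mathsf Ee_k^2\le Cp_k/M_k,\qquad\mathsf E|e_k|\le Cp_k .$$

For a bounded nonincreasing function $F$, the integral $\int_{\mathbb R}\{F(v)-F(v+\delta)\}\,dv$ equals $\delta$ times the total decrease of $F$. Put $\eta_k=4^{-k}$. Taking $F=\min(\lambda,\eta_k)$ and then $F=\log(\lambda+\eta_k)$ gives, for each $z$,
$$\int p_k\mathbf 1\{\lambda\le\eta_k\}\,dv\le\delta_k\eta_k,$$
$$\int\frac{p_k}{\lambda}\mathbf 1\{\lambda>\eta_k\}\,dv\le2\int\log\frac{\lambda(v,z)+\eta_k}{\lambda(v+\delta_k,z)+\eta_k}\,dv\le Ck\delta_k .$$
Set $e'=\sum_ke_k\mathbf 1\{\lambda>\eta_k\}$ and $e''=\sum_ke_k\mathbf 1\{\lambda\le\eta_k\}$. Then
$$
\mathsf E\Big(\int\frac{e'^2}\ell+\int|e''|\Big)\le C\sum_k\Big(\frac{k\delta_k}{M_k}+\delta_k\eta_k\Big)=C\epsilon^2\sum_k(k^{-2}+2^{-k})\le C\epsilon^2 .
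$$
Some choice of the sampled points therefore gives an admissible error.

**Step 4: Counting.** Put $\rho=(d-2)/\alpha$. Given $w$ and $\theta_{k_*}$, the function $\Delta_k(\cdot,y)$ is determined by the partition cell containing $y$ and by at most two net elements. The sampled functions thus cost at most
$$C\sum_{k=1}^{k_*}k^32^k\{\delta_k^{-\rho}+\log(1/\epsilon)\}.$$
If $\rho>1$, the logarithm is absorbed because $\delta_k\le2\epsilon$. The cost is then at most $C\epsilon^{-2\rho}\sum_kk^32^{k(1-\rho)}\le CH(\epsilon)$.

If $\rho\le1$, the cost is at most
$$C\log^4(1/\epsilon)\,2^{k_*}\delta_{k_*}^{-\rho}=C\log^4(1/\epsilon)\,\epsilon^{-2}\delta_{k_*}^{1-\rho}\le CH(\epsilon).$$
This proves (4). ∎

### A.4 Proof of Theorem 3

In this proof, constants depend only on $d$ and $a$. Let $D\subset\mathbb R^{d-1}$ be the projection of $K$. Rescale so that $|D|=1$ and $\max\ell=1$. Since $\ell$ is concave, $1/d\le|K|\le1$. In particular, the sampling density is at least $a$.

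For $u$ in the interior of $D$, let $A(u)$ be as in (F2) and define
$$r(u)=1-\widehat\ell(u)/\ell(u),\qquad R(u)=u+\tfrac12A(u),\qquad V(u)=\ell(u)|A(u)| .$$
We must show that $\int_D\mathsf E(r^2)\,\ell\le Cn^{-2/d}$.

If $u'\in R(u)$, then
$$
\tfrac12A(u)\subseteq A(u')\subseteq\tfrac32A(u),\qquad\tfrac12\ell(u)\le\ell(u')\le\tfrac32\ell(u). \tag{5}
$$
To see this, note that the points $u_\pm=u\pm2(u'-u)$ lie in $D$, with $u'=\frac12u+\frac12u_+$ and $u=\frac23u'+\frac13u_-$. Then use convexity of $D$ and concavity of $\ell$.

**Step 1: A third moment bound.** Fix $u$ and write $\ell_0=\ell(u)$. Let $b$ and $t$ be the convex lower and concave upper boundary functions of $K$. After a shear and a translation, which preserve volumes and chord lengths, we have $b\ge0=b(u)$.

Now $t\ge0$ and $t(u)=\ell_0$. Concavity gives $b\le t\le2\ell_0$ on $u+A(u)$. Hence, for $0<\rho\le1/2$,
$$b\le\rho\ell_0/2\quad\text{and}\quad t\ge(1-\rho/4)\ell_0\qquad\text{on }u+(\rho/4)A(u).$$
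If $\xi$ is $(u,\rho\ell_0)$ or $(u,(1-\rho)\ell_0)$, it follows that $K$ contains
$$\xi+(\rho/4)A(u)\times[-\rho\ell_0/2,\ \rho\ell_0/2].$$
This body is symmetric about $\xi$ and has volume $4^{1-d}\rho^dV(u)$. The variable $r(u)$ is the average, over the chord, of the indicator that $\xi$ is missed. Minkowski's inequality and (3) give
$$
\{\mathsf Er(u)^3\}^{1/3}\le C\int_0^{1/2}e^{-cn\rho^dV(u)}\,d\rho\le C\{nV(u)\}^{-1/d}. \tag{6}
$$

**Step 2: A first moment bound.** The column $K_u=K\cap(R(u)\times\mathbb R)$ is a convex body. By (5), its volume is comparable to $V(u)$. The sampling law is a mixture that gives weight $p=a|K_u|$ to the uniform law on $K_u$. So the sample contains a $\operatorname{Binomial}(n,p)$ number $Z$ of independent uniform points in $K_u$.

By (F1), Jensen's inequality and $\mathsf E(1+Z)^{-1}\le(np)^{-1}$, the expected fraction of $K_u$ that is missed is at most $C(np)^{-2/(d+1)}$. Together with (5), this gives
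$$
\frac1{|R(u)|}\int_{R(u)}\mathsf Er\le C\{nV(u)\}^{-2/(d+1)}. \tag{7}
$$

**Step 3: Interpolation.** By (5), $V(u')\ge2^{-d}V(u)$ on $R(u)$. Apply Cauchy–Schwarz to $r^2=r^{1/2}r^{3/2}$ and use (6) and (7). Since $r\le1$, we obtain
$$
\frac1{|R(u)|}\int_{R(u)}\mathsf Er^2\le C\min\big[1,\{nV(u)\}^{-\kappa}\big],\qquad\kappa=\frac1{d+1}+\frac3{2d}. \tag{8}
$$
Because $d\ge2$, we have $\kappa>2/d$.

**Step 4: Summation.** Fix $u'$. If $u\in u'+\frac14A(u')$, then (5), with the two points exchanged, gives
$$u'\in R(u),\qquad\ell(u)\ge\ell(u')/2,\qquad|R(u)|\le|\tfrac34A(u')| .$$
Therefore
$$\int_D\mathbf 1\{u'\in R(u)\}\frac{\ell(u)}{|R(u)|}\,du\ge\frac{\ell(u')}{2\cdot3^{d-1}} .$$
Integrate (8) against $\mu(du)=\ell(u)\,du$. Fubini's theorem yields
$$
\int_D\mathsf E(r^2)\,\ell\le C\int_D\min\{1,(nV)^{-\kappa}\}\,d\mu . \tag{9}
$$

We claim that $\mu(V\le\tau)\le C\tau^{2/d}$ for all $\tau>0$. For $d\ge3$, split $D$ into the sets $\{2^{-i-1}<\ell\le2^{-i}\}$. Applying (F2) with $k=d-1$ gives
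$$\mu(V\le\tau)\le C\sum_{i\ge0}2^{-i}(2^{i+1}\tau)^{2/d}\le C\tau^{2/d}.$$
For $d=2$, the set $D$ is an interval and $\ell\le2\ell(u)$ on $u+A(u)$. The $\mu$-mass between $u$ and the nearer endpoint is thus at most $V(u)$. Hence $\mu(V\le\tau)\le2\tau$.

By the claim, the right side of (9) is at most
$$C\sum_{i\ge0}2^{-i\kappa}(2^{i+1}/n)^{2/d}\le Cn^{-2/d}.$$
The series converges because $\kappa>2/d$. ∎

### A.5 Proof of Theorem 4

**The pilot estimators.** The convex set $\mathcal X\subseteq[0,1]^d$ has volume at least $1/L$, so it contains a ball of radius $c$. Shrinking this ball towards any $\xi\in\mathcal X$ shows that $\mathcal X\cap B(\xi,h)$ contains a ball of radius $c_0h$.

Take a grid of mesh $c_0h/(4\sqrt d)$. Let $\mathcal E$ be the event that each grid cube inside $\mathcal X$ contains a point from the first half of the sample. Then
$$\mathsf P(\mathcal E^c)\le Ch^{-d}e^{-cnh^d}\le C/n .$$
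All estimators are bounded, so $\mathcal E^c$ contributes $O(1/n)$ to each risk.

On $\mathcal E$, the concentric ball of radius $c_0h/2$ lies in $U_\xi$, because each of its points has a sample point in every orthant around it. Equivalence of norms then gives $|p(\xi)|\le Ch^{-d/2}\|p\|_{L^2(U_\xi)}$ for polynomials of degree less than $\beta$. Since $W_\xi$ represents evaluation at $\xi$,
$$\|W_\xi\|_2^2\le Ch^{-d},\qquad\|W_\xi\|_1\le C .$$

Condition on the first half of the sample and recall that $U_\xi\subseteq\mathcal X$. Taylor's formula shows that $\widehat f(\xi)$ and $\widehat g(\xi)$ have bias $O(h^\beta)$. Their variances are $O\{(nh^d)^{-1}\}$. With $e=(|\widehat f-f|+|\widehat g-g|)\mathbf 1_{\mathcal E}$, we conclude that
$$
\sup_{\xi\in\mathcal X}\mathsf Ee(\xi)^2\le Ch^{2\beta}. \tag{10}
$$
By (2), this settles the component $s=N$.

For $s\ne N$, let $\Pi_s$ denote averaging under the true conditional law of $X$ given $X_s$. Since $\widehat{\mathcal X}\subseteq\mathcal X$ and $f\ge1/L$, inequality (2) gives, on $\mathcal E$,
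$$
|\widetilde m_s-m_s|\le3L\,\Pi_se+4\,\Pi_s\mathbf 1_{\mathcal X\setminus\widehat{\mathcal X}} . \tag{11}
$$

**Integrated risk.** The operator $\Pi_s$ is a contraction in $L^2(P_X)$, so (10) controls the first term of (11). For the second term, choose $i\notin s$, and define $\ell$ and $\widehat\ell$ using chords in direction $i$. By the tower property and the bounds on $f$,
$$
\|\Pi_s\mathbf 1_{\mathcal X\setminus\widehat{\mathcal X}}\|^2_{L^2(P_X)}\le\|\Pi_{N\setminus\{i\}}\mathbf 1_{\mathcal X\setminus\widehat{\mathcal X}}\|^2_{L^2(P_X)}\le C\int\frac{(\ell-\widehat\ell)^2}{\ell}.
$$
Theorem 3 bounds the expectation by $Cn^{-2/d}$.

**Pointwise risk.** Minkowski's inequality and (10) again control the first term of (11). Let $\Sigma=\{\xi\in\mathcal X:\xi_s=x_s\}$. For $\xi\in\Sigma$, let $\rho(\xi)$ be the largest $\rho\le1$ such that $\xi\in x+(1-\rho)(\Sigma-x)$. Convexity and $B(x,1/L)\subseteq\mathcal X$ imply $B(\xi,\rho(\xi)/L)\subseteq\mathcal X$.

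Under the uniform law on $\Sigma$, we have $\mathsf P(\rho\ge t)=(1-t)^{d-|s|}$. Under the true conditional law, $\rho$ therefore has density at most $dL^2$. Minkowski's inequality and (3) give
$$
\big[\mathsf E\{\Pi_s\mathbf 1_{\mathcal X\setminus\widehat{\mathcal X}}(x_s)\}^2\big]^{1/2}\le C\int_0^1e^{-cn\rho^d}\,d\rho\le Cn^{-1/d}.
$$
Summing over $s$ in (1) completes the proof of both bounds. ∎

### A.6 Proof of Theorem 5

We use Assouad's lemma in the following form (see Tsybakov, 2009, Section 2.7). Let laws be indexed by $\tau\in\{0,1\}^M$, and let $E_1,\dots,E_M$ be disjoint sets contained in all their supports. Suppose that, whenever $\tau$ and $\tau'$ differ only in entry $k$, the two $n$-samples are within total variation $1/2$ and
$$\int_{E_k}(\phi_j^\tau-\phi_j^{\tau'})^2\ge\Delta .$$
Then every estimator has MISE at least $M\Delta/8$ for some $\tau$. It suffices to prove each term of the lower bounds separately.

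**The regression term.** Let $X$ be uniform on a ball centered at $x$, and let $Y\in\{-1,1\}$. Place $M\asymp h^{-d}$ disjoint cubes $E_k$ of side $h$ in the ball. On $E_k$, let $m$ be $c\tau_kh^\beta$ times a product of $d$ rescaled smooth bumps, each with integral zero. Put $m=0$ elsewhere.

Then $m_s=0$ for all $s\neq N$, so $\phi_j=m/d$. Neighboring samples have Kullback–Leibler divergence at most $Cnh^{2\beta+d}$, and $\Delta\asymp h^{2\beta+d}$. Taking $h$ to be a small multiple of $n^{-1/(2\beta+d)}$ gives the first term. For the pointwise bound, compare $m=0$ with a single such product that does not vanish at $x$.

**The geometric term in integrated loss.** We work in $[-4,4]^d$ and rescale to the unit cube at the end. Write points as $(v,z,y)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$. Let $\chi$ be smooth, even and convex, with $\chi=0$ on $[-2,2]$ and $\chi(3)=1$. Put
$$G(v,z,y)=v^2+\|z\|^2+\chi(y).$$

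Let $a=1/(4\sqrt d)$ and $\delta=h^\alpha$, with $h$ small. Place $M\asymp h^{-(d-2)}$ disjoint cubes of side $h$, with centers $z_k$, in $[a,2a]^{d-2}$. For $d=2$ there is no variable $z$, and $M=1$. Let $0\le\zeta\le1$ be smooth, supported in $(-\frac12,\frac12)^{d-2}$ and equal to one on $[-\frac14,\frac14]^{d-2}$. For a small constant $0<b_0\le1/4$, define
$$
b_\tau(z)=b_0\sum_k\tau_k\,\zeta\Big(\frac{z-z_k}h\Big),\qquad\mathcal X_\tau=\big\{G+\delta\,(y-b_\tau(z))^2\le1\big\}.
$$
Let $X$ be uniform on $\mathcal X_\tau$, and let $Y=y/3$. All the supports lie in the slab $|y|\le3$, and
$$
\{G\le1-11\delta\}\subseteq\mathcal X_\tau\subseteq\{G\le1\}. \tag{12}
$$

*Membership in the classes.* The functions defining $\mathcal X_\tau$ lie in a fixed Hölder ball of order $\alpha$. As $h\to0$, they converge to $G$ in $C^1$, uniformly in $\tau$. The gradient of $G$ does not vanish on $\{G=1\}$. By the implicit function theorem, Assumption 3 holds for all large $L$, uniformly in $\tau$ and small $h$.

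When $\alpha=2$, the Hessian of $\delta(y-b_\tau)^2$ is at least $-2h^2(y-b_\tau)\nabla^2b_\tau$. This matrix acts only on $z$ and has norm at most $Cb_0$ on the slab. For small $b_0$ it is dominated by the Hessian of $\|z\|^2$, so $\mathcal X_\tau$ is convex.

*Sections.* Fix the coordinates in some $s\subseteq s_0$ at values $\xi_s$ with $R:=1-\|\xi_s\|^2\ge a^2$. The corresponding section of $\{G\le1\}$ is $\Sigma=\{\Gamma\le R\}$, where $\Gamma$ is convex, even in $y$ and zero at the origin. By (12), the section of $\mathcal X_\tau$ lies between $(1-11\delta/R)\Sigma$ and $\Sigma$. It thus misses only a fraction $O(\delta)$ of a bounded set that is symmetric in $y$. Consequently,
$$
|m_s^\tau(\xi_s)|\le C\delta. \tag{13}
$$

Now let $\tau$ and $\tau'$ differ only in entry $k$. Their supports agree unless $z$ lies in the $k$th cube. There $\|z\|^2\le1/4$, so the preceding comparison applies to the sections with $z$ fixed. It gives
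$$|\mathcal X_\tau\triangle\mathcal X_{\tau'}|\le C\delta h^{d-2}.$$
If $h$ is a small multiple of $n^{-1/(\alpha+d-2)}$, the two $n$-samples are within total variation $1/2$.

*Separation.* Put
$$E_k=\{v>0,\ \ \|z-z_k\|_\infty\le h/4,\ \ \delta/4\le1-v^2-\|z\|^2\le\delta,\ \ |y|\le1/4\}.$$
These sets are disjoint, lie in every $\mathcal X_\tau$, and have volume at least $c\delta h^{d-2}$. At a point of $E_k$ there are three kinds of components.

- If $d\in s$, then $m_s^\tau=y/3$ for every $\tau$.
- If $s\subsetneq s_0$, then (13) applies, because each coordinate of $(v,z)$ is at least $a$ and $v^2+\|z\|^2\le1$.
- If $s=s_0$, the vertical chord satisfies $|y-b_\tau(z)|\le1$. So $\chi$ vanishes on it and its midpoint is $b_\tau(z)$. Hence $m_{s_0}^\tau=b_0\tau_k/3$.

By (1), on $E_k$ we have
$$|\phi_j^\tau-\phi_j^{\tau'}|\ge|\omega_{j,s_0}|\,b_0/3-C\delta\ge c .$$
Assouad's lemma gives a lower bound of order $M\delta h^{d-2}\asymp n^{-\alpha/(\alpha+d-2)}$. The case $\alpha=2$ gives $n^{-2/d}$ for convex supports.

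**The geometric term at a point.** Let $\mathcal X_0\subset(0,1)^d$ be a bounded right circular cone. Let it contain $x$ in its interior, on its axis, with the axis parallel to the $d$th coordinate. Obtain $\mathcal X_1$ by removing a tip of height $h$. Let $X$ be uniform and $Y=X_d$. For large $L$ and small $h$, both laws belong to $\mathcal P_{\rm cvx}(x)$.

Components with $d\in s$ are the same under both laws. The component $m_{s_0}(x_{s_0})$ changes by $h/2$. For $s\subsetneq s_0$, the section through $x$ has dimension at least two and volume bounded below, and it loses volume $O(h^2)$. These components therefore change by $O(h^2)$. Hence $\phi_j(x)$ changes by at least $ch$.

The two $n$-samples are within total variation $Cnh^d$, which is at most $1/2$ when $h$ is a small multiple of $n^{-1/d}$. Le Cam's two-point bound gives squared risk at least $cn^{-2/d}$.

Finally, consider an interval with coverage at least $0.95$ under both laws. Under the first law, it contains both values of $\phi_j(x)$ with probability at least $0.95+0.45-1=0.4$. Its expected length is therefore at least $cn^{-1/d}$. ∎
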